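\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\Fb}{\bar F}
\newcommand{\bt}{\mathbf t}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Time Reversal Of The Arrivals In A Non-Stationary Loss Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much the throughput of a loss system can change when its arrivals are played backwards in time. For $n$ initially idle servers and iid service times independent of the arrivals, reversing any finite arrival pattern retains at least the fraction $1-(1-1/n)^n$ of the expected number of admitted jobs. In particular, a single server is indifferent to the direction of time. In the many-server limit of the $M_t/G/n/n$ model, let $\beta(F)$ be the supremum, over integrable arrival rates on finite horizons, of the fraction of throughput lost by reversal. For every service distribution $F$ with a density we prove that $2-\sqrt3\le\beta(F)\le 1/e$, and neither constant can be improved. We also compute $\beta(F)$ for exponential service, and show that the increasing rearrangement of an arrival rate has the smallest limiting throughput among all its rearrangements.
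\end{abstract}

\section{Introduction}
This note compares a non-stationary loss system with the same system fed by the mirror image of its traffic. Chakraborty and Honnappa~\cite{CH} studied the $M_t/G/n/n$ model with arrival intensity $n\la$ as $n\to\infty$, and proposed the limiting fraction of blocked arrivals on $[0,T]$ as a measure of congestion. The rates $\la(t)$ and $\la(T-t)$ have the same volume, the same peak, the same distribution of values and the same autocorrelation. How different can their congestion be?

An example shows that the difference survives in the limit. Take exponential service with mean one, and measure traffic in units of $n$ jobs. Let a brief surge of size one fill the servers, and let traffic then arrive at rate one for a time $\tau$. In the limit nothing is blocked. If the steady traffic comes first, it occupies the fraction $1-e^{-\tau}$ of the servers, and that much of the surge is lost. For the worst $\tau$ this is about $32\%$ of all arrivals.

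We determine the range of this effect for systems that start empty and have iid service times independent of the arrivals. Theorem~\ref{thm:finite} holds for every $n$, every service distribution and every finite list of arrival times. It states that reversal retains at least the fraction $1-(1-1/n)^n$ of the expected throughput. It also shows that throughput is invariant for all lists exactly when there is one server or service is deterministic.

In the many-server limit we study the worst-case fraction $\beta(F)$ of throughput lost by reversal, over all integrable rates and finite horizons. Theorem~\ref{thm:range} shows that
\[
0.2679\ldots=2-\sqrt3\le\beta(F)\le 1/e=0.3678\ldots
\]
whenever the service distribution $F$ has a density. Lognormal distributions approach the upper constant as their shape parameter grows. The lower constant is attained by the uniform distribution on any interval $[a_1,a_2]$ with $0<a_1<a_2\le\frac32a_1$ (Theorem~\ref{thm:unif}). Thus an arbitrarily small uniform perturbation of deterministic service moves $\beta$ from $0$ to exactly $2-\sqrt3$. For exponential service the example above is the worst case, and $\beta=0.3178\ldots$ (Theorem~\ref{thm:exp}). Finally, Theorem~\ref{thm:rearr} shows that in the limit no ordering of a given rate is worse than the increasing one.

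The proofs rest on two ideas. For fixed $n$, we write an inequality for a geometric function of the occupancy at each arrival, and weight it by the probability that the same arrival is admitted in the \emph{reversed} system. The capacity constraint of the reversed system then bounds the sum. In the limit, we express throughput as the least expected cost of covering the time axis by intervals of random length. This gives the lower bounds on $\beta$ and the rearrangement inequality. The most delicate step is to show that, for uniform service, no covering strategy beats the constant $2-\sqrt3$.

\paragraph{\bf Related Literature}
The closest earlier work we know is that of Andersen, Neuts and Nielsen~\cite{ANN}. They observed that the standard descriptors of a stationary Markovian arrival process are unchanged by time reversal, and gave examples in which a process and its reversal produce very different queues. We are not aware of an earlier bound on this discrepancy for loss systems. The dependence of non-stationary blocking on the shape of $F$ was demonstrated in~\cite{DMW}.

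The fluid limit of~\cite{CH} was refined by Wang and Chakraborty~\cite{WC1}, who account for the traffic that is still admitted while the fluid system is full. In~\cite{WC2} they identify the limit with a reflection problem, and prove that its regulator is minimal and that a pointwise larger rate has a larger cumulative loss. That comparison does not apply to two distinct rates of equal volume. Lemmas~\ref{lem:max} and~\ref{lem:limit} below are essentially known from~\cite{WC1,WC2}; we include short proofs to keep the note self-contained.

Some of our tools are borrowed. Coupling service times in order of admission is a classical device~\cite{Sonderman}. Geometric weights on occupancy come from online matching~\cite{KP,MSVV}. For reusable resources, Goyal, Iyengar and Udwani~\cite{GIU} use a linear program like~\eqref{eq:V} and a thinning of fractional solutions. They obtain the ratio $1-1/e$ for a different comparison, between online and clairvoyant allocation on the same arrival sequence.

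\section{Preliminaries}
This section introduces a deterministic optimization problem and its dual. In Section~\ref{sec:model} its value is identified with the limiting throughput.

\subsection{Notations.}
Throughout, $F$ is a probability distribution on $(0,\infty)$, $\Fb=1-F$, and $S,S_1,S_2,\ldots$ are iid with distribution $F$. A \emph{rate} is a nonnegative integrable function $\la$ on $\R$ that vanishes outside some interval $[0,T]$. We write
\[
\Lambda(t)=\int_{-\infty}^t\la(u)\,du,\qquad |\la|=\Lambda(T),\qquad \check\la(t)=\la(T-t).
\]
Enlarging $T$ only translates $\check\la$, which affects none of the quantities below. The total mass of a measure $\mu$ is denoted by $|\mu|$.

\subsection{Lossless rates.}
For a rate $k$ with primitive $K(t)=\int_{-\infty}^tk$, let
\begin{equation}\label{eq:conv}
(\Fb*k)(t)=\int_{-\infty}^t\Fb(t-u)k(u)\,du=K(t)-\E K(t-S).
\end{equation}
We call $k$ \emph{lossless} if $\Fb*k\le1$ everywhere, and define
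\begin{equation}\label{eq:V}
V(\la)=\sup\{|k|:\ 0\le k\le\la,\ k\text{ lossless}\}.
\end{equation}
Clearly $V$ is monotone in $\la$, and it is positive when $|\la|>0$.

\begin{lemma}\label{lem:max}
Let $K_0=\Lambda$ and
\begin{equation}\label{eq:iter}
K_{m+1}(t)=\Lambda(t)-\sup_{s\le t}\bigl(\Lambda(s)-1-\E K_m(s-S)\bigr)^+ .
\end{equation}
Then $K_m(T)\downarrow V(\la)$. The supremum in~\eqref{eq:V} is attained by a rate $k$ such that $k=\la$ almost everywhere on $\{\Fb*k<1\}$.
\end{lemma}

\begin{proof}
Put $\phi_m(s)=\Lambda(s)-1-\E K_m(s-S)$. If $K_m$ is nondecreasing, the increments of $\phi_m$ are at most those of $\Lambda$, and so are the increments of the running supremum of $\phi_m^+$. By induction, $K_m$ vanishes on $(-\infty,0]$ and
\[
0\le K_m(t)-K_m(s)\le\Lambda(t)-\Lambda(s),\qquad s\le t.
\]
The recursion preserves order and $K_1\le K_0$. Hence $K_m$ decreases to a limit $K$, uniformly by equicontinuity, and $K$ is the primitive of a rate $k\le\la$.

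Let $\phi=\lim\phi_m$ and $B=\Lambda-K$. Then $B$ is the running supremum of $\phi^+$, and~\eqref{eq:conv} gives $1-\Fb*k=B-\phi\ge0$. Thus $k$ is lossless. Since $B$ is locally constant on $\{B>\phi\}$, we have $k=\la$ almost everywhere on that set.

Finally, let $L$ be the primitive of any lossless rate below $\la$, so that $L\le K_0$. If $L\le K_m$, then for $s\le t$,
\[
\Lambda(t)-L(t)\ge\Lambda(s)-L(s)\ge\bigl(\Lambda(s)-1-\E L(s-S)\bigr)^+\ge\phi_m(s)^+ ,
\]
which gives $L\le K_{m+1}$. Therefore $L(T)\le K(T)$.
\end{proof}

\subsection{Schedules.}
A \emph{schedule} is a sequence $s_1,s_2,\ldots$ with values in $[0,\infty]$ such that $s_i$ is a measurable function of $S_1,\ldots,S_{i-1}$, $s_{i+1}\ge s_i+S_i$, and $N=\#\{i:s_i<\infty\}$ is bounded. It covers the random set $C=\bigcup_{i\le N}[s_i,s_i+S_i)$.

\begin{lemma}\label{lem:dual}
For every rate $\la$,
\[
V(\check\la)=\inf_{\text{\rm schedules}}\ \E\Bigl[N+\int_{\R\setminus C}\la\Bigr].
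\]
\end{lemma}

\begin{proof}
Suppose that $0\le k\le\la$ and that $\check k$ is lossless. Then $\E\int_s^{s+S}k=(\Fb*\check k)(T-s)\le1$ for every $s$. As $S_i$ is independent of $s_i$, every schedule satisfies $\E\int_Ck\le\E N$. Hence $|k|\le\E[N+\int_{\R\setminus C}\la]$, which proves one inequality.

For the other, rewrite~\eqref{eq:iter} for $t\ge0$ as
\[
K_{m+1}(t)=\min\Bigl\{\Lambda(t),\ \min_{0\le s\le t}\bigl[\Lambda(t)-\Lambda(s)+1+\E K_m(s-S)\bigr]\Bigr\}.
\]
Consider the following procedure, run from a position $t$ with $m+1$ steps left. Stop if $t\le0$ or if the first term attains the minimum. Otherwise take the largest minimizing $s$, cover $(s-S,s]$ using a fresh copy of $S$, and continue from $s-S$ with $m$ steps left. Stop when no steps are left. By induction, the expected number of intervals used plus the expected $\la$-mass left uncovered in $[0,t]$ equals $K_{m+1}(t)$.

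Run this procedure for $\check\la$ from $t=T$, and reflect it by $u\mapsto T-u$. The result is a schedule, and by Lemma~\ref{lem:max} its expected cost tends to $V(\check\la)$ as $m\to\infty$.
\end{proof}

\section{Model and Results}

\subsection{Description of model.}\label{sec:model}
The following assumption is in force for the rest of the note.

\begin{assumption}\label{ass}
The loss system has
\begin{enumerate}
\item[i.] $n$ servers, all idle initially, and no waiting room;
\item[ii.] iid service times with distribution $F$ on $(0,\infty)$, independent of the arrivals.
\end{enumerate}
A job is admitted exactly when it finds an idle server. A job admitted at time $t$ with service time $S$ holds its server during $[t,t+S)$. Simultaneous arrivals are handled one at a time.
\end{assumption}

For a list of arrival times $\bt=(t_1\le\cdots\le t_m)$ in $[0,T]$, let $V_n(\bt)$ be the expected number of admitted jobs. The reversed list is $\check\bt=(T-t_m,\ldots,T-t_1)$.

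For a rate $\la$, let $V_n(\la)$ be the expected number of admitted jobs when the arrivals are Poisson with intensity $n\la$. This is the $M_t/G/n/n$ model. As in~\cite{CH}, $\rho^n_t$ denotes the fraction of occupied servers and $nb^n_t$ the number of arrivals blocked by time $t$. Thus $V_n(\la)=n(|\la|-\E b^n_T)$. If $k_n(u)=\la(u)\Prob(\rho^n_{u-}<1)$, the compensation formula for the marked Poisson process gives
\begin{equation}\label{eq:mean}
\E\rho^n_t=(\Fb*k_n)(t),\qquad V_n(\la)=n|k_n|.
\end{equation}

\begin{lemma}\label{lem:mono}
Deleting entries from a list $\bt$ cannot increase $V_n(\bt)$.
\end{lemma}

\begin{proof}
In both the full and the reduced system, give the $j$th \emph{admitted} job the service time $S_j$. This changes the law of neither system. Let $i_j$ and $i_j'$ be the positions in $\bt$ of the $j$th job admitted by the full and the reduced system, with value $\infty$ if there is no such job.

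Suppose that $j$ is the first index with $i_j'<i_j$. When job $i_j'$ arrives, each system has admitted exactly $j-1$ jobs, and each of these ends no later in the full system than in the reduced one. The full system therefore has an idle server, a contradiction. Hence $i_j\le i_j'$ for all $j$.
\end{proof}

\begin{lemma}\label{lem:limit}
For every rate $\la$, $V_n(\la)/n\to V(\la)$ as $n\to\infty$.
\end{lemma}

\begin{proof}
By~\eqref{eq:mean}, $k_n$ is lossless, so $V_n(\la)\le nV(\la)$. Conversely, let $k\le\la$ be lossless and let $\ep\in(0,1)$. Thin the arrivals to intensity $(1-\ep)nk$. At any time, the number of busy servers in the thinned system is at most the infinite-server count, which is Poisson with mean at most $(1-\ep)n$. By Chebyshev's inequality, all servers are busy with probability at most $1/(\ep^2n)$. Lemma~\ref{lem:mono} and~\eqref{eq:mean} give
\[
V_n(\la)/n\ge(1-\ep)\bigl(1-1/(\ep^2n)\bigr)|k|.
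\]
Let $n\to\infty$, then $\ep\downarrow0$, and take the supremum over $k$.
\end{proof}

\subsection{Reversal with a fixed number of servers.}

\begin{theorem}\label{thm:finite}
Under Assumption~\ref{ass}, every list $\bt$ satisfies
\begin{equation}\label{eq:finite}
V_n(\check\bt)\ge c_nV_n(\bt),\qquad c_n=1-\Bigl(1-\frac1n\Bigr)^n .
\end{equation}
The equality $V_n(\check\bt)=V_n(\bt)$ holds for all $T$ and all lists if and only if $n=1$ or $F$ is a point mass.
\end{theorem}

\begin{proof}
Since reversal is an involution, it suffices for~\eqref{eq:finite} to prove $V_n(\bt)\ge c_nV_n(\check\bt)$. Job $j$ arrives at $t_j$ in the forward system and at $T-t_j$ in the reversed system. Let $w_j$ and $r_j$ be its admission probabilities in these two systems. Put $a_{ij}=\Fb(t_j-t_i)$ for $i\le j$, so that $a_{jj}=1$. Computing the expected number of busy servers in the reversed system just after job $i$ is handled, we obtain
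\begin{equation}\label{eq:cap}
\sum_{j\ge i}a_{ij}r_j\le n .
\end{equation}

In the forward system, let $S_i$ be the service time of job $i$, and let $Q_j$ be the number of busy servers found by job $j$. Define $\psi(l)=(1-1/n)^{n-l}$ for $0\le l\le n$, with $0^0=1$. This function is increasing, with
\[
\psi(0)=1-c_n,\qquad\psi(n)=1,\qquad\psi(l)-\psi(l-1)=\psi(l)/n .
\]
List the jobs that job $j$ finds in service as $i_1<\cdots<i_{Q_j}$. Jobs $i_1,\ldots,i_{l-1}$ were all in service when job $i_l$ arrived, so $l\le Q_{i_l}+1\le n$. Consequently
\begin{equation}\label{eq:path}
\psi(Q_j)-\psi(0)=\frac1n\sum_{l=1}^{Q_j}\psi(l)
\le\frac1n\sum_{i<j:\ Q_i<n}\psi(Q_i+1)\one_{\{S_i>t_j-t_i\}} .
\end{equation}
Set $z_i=\E[\psi(Q_i+1);\,Q_i<n]$. Then $0\le z_i\le w_i$ and $\E\psi(Q_j)=1-w_j+(1-1/n)z_j$. Since $S_i$ is independent of $Q_i$, taking expectations in~\eqref{eq:path} yields
\[
c_n-w_j+z_j\le\frac1n\sum_{i\le j}a_{ij}z_i .
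\]
Multiply by $r_j$ and sum over $j$. By~\eqref{eq:cap}, the right side becomes at most $\sum_iz_i$. As $r_j\le1$, we conclude that
\[
c_n\sum_jr_j\le\sum_jz_j+\sum_jr_j(w_j-z_j)\le\sum_jw_j .
\]
This proves~\eqref{eq:finite}.

For $n=1$ we have $c_1=1$, and applying~\eqref{eq:finite} in both directions gives equality. Suppose next that $F$ is the point mass at $d$. A list is then admitted in full if and only if $t_{i+n}-t_i\ge d$ for all $i\le m-n$, and this condition is invariant under reversal. The jobs admitted from $\bt$ form such a list. Lemma~\ref{lem:mono} gives $V_n(\check\bt)\ge V_n(\bt)$, and equality follows by symmetry.

In the remaining case, $n\ge2$ and $0<\Fb(t)<1$ for some $t>0$. The list with $n$ arrivals at time $0$ and one at time $t$ loses $\Fb(t)^n$ jobs on average, whereas its reversal loses $\Fb(t)$.
\end{proof}

\begin{remark}\label{rem:random}
By conditioning, \eqref{eq:finite} holds for any random list independent of the service times. In particular $V_n(\check\la)\ge c_nV_n(\la)$ for every rate. It also follows that a stationary point process of finite intensity and its time reversal cause the same expected loss on $[0,T]$ at a single, initially idle server.
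\end{remark}

\subsection{Reversal in the many-server limit.}
Define
\begin{equation}\label{eq:beta}
\beta(F)=\sup_{\la}\Bigl(1-\frac{V(\check\la)}{V(\la)}\Bigr)
=\sup_{\la\text{ lossless}}\Bigl(1-\frac{V(\check\la)}{|\la|}\Bigr),
\end{equation}
where the suprema are over rates with $|\la|>0$ on all finite horizons. To see that they agree, note first that $V(\la)=|\la|$ for lossless $\la$. For general $\la$, the maximizer $k$ of Lemma~\ref{lem:max} is lossless, with $|k|=V(\la)$ and $V(\check k)\le V(\check\la)$. Note also that $\beta(F)$ does not depend on the unit of time.

\begin{theorem}\label{thm:range}
If $F$ has a density, then
\[
2-\sqrt3\le\beta(F)\le1/e .
\]
If $F_\sigma$ is the lognormal distribution of $e^{\sigma Z}$, with $Z$ standard normal, then $\beta(F_\sigma)\to1/e$ as $\sigma\to\infty$.
\end{theorem}

\begin{proof}
The upper bound follows from Remark~\ref{rem:random} and Lemma~\ref{lem:limit}, since $c_n\to1-1/e$.

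For the lower bounds, let $\mu$ be a nonzero finite measure with compact support in $[0,\infty)$ such that
\begin{equation}\label{eq:load}
\int_{[0,t]}\Fb(t-s)\,\mu(ds)\le1\quad\text{for all }t\ge0 .
\end{equation}
For $h>0$, the rate $\la=\mu*(h^{-1}\one_{[0,h]})$ is lossless. The schedule with $N=1$ and $s_1=0$ gives $V(\check\la)\le1+|\la|-\int_0^\infty\Fb(t)\la(t)\,dt$. Letting $h\downarrow0$, we obtain
\begin{equation}\label{eq:test}
\beta(F)\ge\frac{\int\Fb\,d\mu-1}{|\mu|}.
\end{equation}

Let $p=\sqrt3-1$ and choose $\tau$ with $F(\tau)=p$. Take $\mu(ds)=\delta_0(ds)+\one_{\{s\le\tau\}}F(ds)$. The left side of~\eqref{eq:load} is at most $\Prob(S_1>t)+\Prob(S_1\le t<S_1+S_2)\le1$. Since $F$ is continuous, \eqref{eq:test} gives
\[
\beta(F)\ge\frac{p-p^2/2}{1+p}=2-\sqrt3 .
\]

For the lognormal case, fix an integer $J\ge1$ and let $M_j=e^{j/J}$ for $0\le j\le J$. Set $t_0=0$. For $1\le j\le J$, define $\zeta_j$ by $\Prob(Z>\zeta_j)=1/M_j$ and set $t_j=e^{\sigma\zeta_j}$. Then $\Fb_\sigma(t_j)=1/M_j$. For $i<j$ we have $t_i/t_j\to0$ as $\sigma\to\infty$, and hence $\Fb_\sigma(t_j-t_i)\to1/M_j$. Consider
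\[
\mu=\delta_0+\sum_{j=1}^J(M_j-M_{j-1})\delta_{t_j},
\]
for which $|\mu|=e$ and $\int\Fb_\sigma\,d\mu=1+J(1-e^{-1/J})$. The left side of~\eqref{eq:load} is largest at one of the points $t_j$. It equals $1$ at $t_0$, and at $t_j$ with $j\ge1$ it converges to
\[
M_j-M_{j-1}+M_{j-1}/M_j\le 1+e/J .
\]
Thus $\mu/(1+3/J)$ satisfies~\eqref{eq:load} for large $\sigma$, and~\eqref{eq:test} gives
\[
\liminf_{\sigma\to\infty}\beta(F_\sigma)\ge\frac{J(1-e^{-1/J})-3/J}{e}.
\]
Letting $J\to\infty$ finishes the proof.
\end{proof}

\begin{remark}
Let $c_n^*$ be the largest constant that can replace $c_n$ in~\eqref{eq:finite} for all $F$ and $\bt$. Averaging over Poisson lists gives $\limsup_n c_n^*\le1-\beta(F_\sigma)$ for every $\sigma$. Hence $c_n^*\to1-1/e$, and Theorem~\ref{thm:finite} is asymptotically sharp.
\end{remark}

\subsection{Exact values.}

\subsubsection{Exponential service}

\begin{theorem}\label{thm:exp}
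If $F$ is exponential, then $\beta(F)=\gamma$, where $\gamma=0.3178\ldots$ is the unique root in $(0,1)$ of $\gamma(2-\log\gamma)=1$.
\end{theorem}

\begin{proof}
Take the mean to be one, and set $\tau=-\log\gamma$ and $c=1-\gamma$. The measure $\mu(ds)=\delta_0(ds)+\one_{[0,\tau]}(s)\,ds$ satisfies~\eqref{eq:load}. So~\eqref{eq:test} gives $\beta(F)\ge(1-\gamma)/(1+\tau)=\gamma$.

For the converse, suppose that $\check\la$ is lossless. By~\eqref{eq:beta}, we must show that $V(\la)\ge c|\la|$. Let $k$ be the maximizer of Lemma~\ref{lem:max}, and put
\[
\rho(t)=(\Fb*k)(t),\qquad x(t)=\int_t^Te^{-(u-t)}\la(u)\,du,\qquad 0\le t\le T.
\]
These functions are absolutely continuous with values in $[0,1]$, and satisfy $\rho'=k-\rho$ and $x'=x-\la$.

Define $\Phi(v)=-\gamma\log(1-\min(v,c))$ for $v\in[0,1]$. On $[0,c]$ it is strictly convex, with $\Phi(0)=0$, $\Phi(c)=c-\gamma\le c^2$ and $\Phi'(c-)=1$. Therefore
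\begin{equation}\label{eq:Phi}
\Phi(v)\le cv\ \text{ on }[0,1],\qquad\Phi(v)>v-\gamma\ \text{ on }[0,c).
\end{equation}
Let $W_1=\Phi(x\rho)$, $W_2=cx+\rho-1$ and $W=\max(W_1,W_2)$. We claim that
\begin{equation}\label{eq:W}
W'\le k-c\la\quad\text{almost everywhere.}
\end{equation}
We use the fact that two absolutely continuous functions have the same derivative almost everywhere on the set where they agree.

On $\{W_1>W_2\}$, the first inequality in~\eqref{eq:Phi} forces $\rho<1$. Hence, almost everywhere on this set, $k=\la$ and
\[
(x\rho)'=(x-\rho)\la\le(1-x\rho)\la ,
\]
because $(1-x)(1+\rho)\ge0$. It follows that $W_1'\le\gamma\la=k-c\la$ where $x\rho<c$. Where $x\rho\ge c$, we have $W_1'=0$ almost everywhere, and the same bound holds.

On $\{W_2\ge W_1\}$ we have $\rho\ge c$. Indeed, if $\rho<c$, then~\eqref{eq:Phi} gives
\[
W_1>x\rho-\gamma=W_2+(1-x)(c-\rho)\ge W_2 .
\]
Hence $W_2'=k-c\la+cx-\rho\le k-c\la$ on this set, and~\eqref{eq:W} is proved.

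Since $W(0)=0\le W(T)$, integrating~\eqref{eq:W} gives $V(\la)=|k|\ge c|\la|$.
\end{proof}

\subsubsection{Uniform service}
We now show that the lower constant in Theorem~\ref{thm:range} is attained. In this part we set
\[
p=\sqrt3-1,\qquad\theta=2-\sqrt3=1-p=p^2/2,\qquad\kappa(x)=\tfrac12(p-x)^2\one_{[0,p]}(x).
\]
Note that $0\le\kappa\le\theta$. The kernel $\kappa$ will define a potential that telescopes along any schedule. The estimate needed for a single step is the following.

\begin{lemma}\label{lem:local}
Let $\nu$ be a measure on $[0,1]$ with $\nu[0,u]\le u$ for all $u\in[0,1]$. For a measure $\pi$ on $[0,\infty)$ with $|\pi|\le1$, define
\begin{align*}
G(w)&=\theta\,\pi[w,1]+\int\kappa(u-w)\,\pi(du)-\theta,\\
\mathcal J(\pi)&=\int_{[0,1]}(p-u)\,\pi(du)+\int G\,d\nu .
\end{align*}
Then $\mathcal J(\pi)\le p$. If moreover $x\ge0$ and $\pi[0,u]\le(u-x)^+$ for all $u\ge0$, then $\mathcal J(\pi)\le\kappa(x)$.
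\end{lemma}

\begin{proof}
Since $\kappa\le\theta$, we have $G(w)\le\theta\pi[w,1]$. Hence
\[
\mathcal J(\pi)\le\int_{[0,1]}\bigl(p-u+\theta\nu[0,u]\bigr)\,\pi(du)\le p .
\]

For the second assertion we may assume $x\le p$. Indeed, if $x>p$, the hypothesis also holds with $p$ in place of $x$, and $\kappa(x)=\kappa(p)$. Define
\[
A(w)=(w-x)^+-\pi[0,w)\quad(0\le w\le1),\qquad\alpha=1-x-\pi[0,1],\qquad\eta=\theta-\alpha .
\]
Then $0\le\alpha\le1$, the function $w-A(w)$ is nondecreasing, and
\begin{equation}\label{eq:A}
(w-1+\alpha)^+\le A(w)\le w .
\end{equation}

\emph{Step 1: the two terms of $\mathcal J$.} Writing $p-u=(1-u)-\theta$, we find
\begin{equation}\label{eq:base}
\int_{[0,1]}(p-u)\,\pi(du)=\frac{(1-x)^2}2-\int_0^1A-\theta(1-x-\alpha)
=\kappa(x)-\int_0^1A+\frac{\alpha^2-\eta^2}2 .
\end{equation}
For $w\in[0,1]$ and $y\ge0$ we have $\pi[w,w+y]\le A(w)+y$. Since $p/3\le\theta$, this gives
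\[
\int\kappa(u-w)\,\pi(du)=\int_0^p(p-y)\,\pi[w,w+y]\,dy\le\theta A(w)+\frac{p^3}6\le\theta A(w)+\theta^2 .
\]
Also $\pi[w,1]=1-x-\alpha-(w-x)^++A(w)\le1-\alpha-w+A(w)$. Therefore
\begin{equation}\label{eq:G}
G(w)\le\theta\bigl(\eta-w+2A(w)\bigr).
\end{equation}

\emph{Step 2: integration against $\nu$.} Let $\mathcal Z=\{w\in[0,1]:\eta-w+2A(w)>0\}$. Put $w_*=\sup\mathcal Z$ and $D=\sup_{\mathcal Z}A$, with $w_*=D=0$ if $\mathcal Z$ is empty. Put also
\[
I=\int_0^{w_*}A,\qquad z=(w_*-1+\alpha)^+ .
\]
For $v\le w$ we have $A(v)\ge A(w)-(w-v)$. Integrating over $v\in[w-A(w),w]$ for $w\in\mathcal Z$ gives the first of the following bounds, and~\eqref{eq:A} gives the second:
\begin{equation}\label{eq:areas}
I\ge\frac{D^2}2,\qquad\int_{w_*}^1A\ge\frac{\alpha^2-z^2}2 .
\end{equation}
The function $\Gamma(w)=(\eta+D-w+A(w))^+\one_{\{w\le w_*\}}$ is nonincreasing, and $G\le\theta\Gamma$ by~\eqref{eq:G}. As $\nu[0,u]\le u$,
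\[
\int G\,d\nu\le\theta\int_0^1\Gamma(w)\,dw\le\frac\theta2(\eta+D)^2+\theta I .
\]
Combining this with~\eqref{eq:base} and~\eqref{eq:areas}, we obtain
\begin{equation}\label{eq:form}
2\bigl(\kappa(x)-\mathcal J(\pi)\bigr)\ge pD^2+\eta^2-\theta(\eta+D)^2-z^2 .
\end{equation}

\emph{Step 3: the right side of~\eqref{eq:form} is nonnegative.} Suppose first that $z>0$. Then $\mathcal Z$ is nonempty, and letting $w\to w_*$ within $\mathcal Z$ gives $2D\ge w_*-\eta=z+p$. Hence
\[
z\le\alpha=\frac{p^2}2-\eta\le\frac p2(2D-z)-\eta .
\]
Since $1+p/2=1/p$, this says that $z\le p(pD-\eta)$. Thus $z^2\le p^2(pD-\eta)^2$, which is also true when $z=0$. The right side of~\eqref{eq:form} is therefore at least
\[
(p-\theta-p^4)D^2+2(p^3-\theta)D\eta+(p-p^2)\eta^2 .
\]
Here
\[
p-\theta-p^4=18\sqrt3-31>0.17,\qquad p-p^2=3\sqrt3-5>0.19,
\]
while $0<p^3-\theta=7\sqrt3-12<0.13$. The quadratic form is thus nonnegative.
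\end{proof}

\begin{theorem}\label{thm:unif}
If $F$ is uniform on $[a_1,a_2]$ with $0<a_1<a_2\le\frac32a_1$, then $\beta(F)=2-\sqrt3$.
\end{theorem}

\begin{proof}
After a change of time unit, $F$ is uniform on $[a,a+1]$ with $a\ge2$. By Theorem~\ref{thm:range} and~\eqref{eq:beta}, it suffices to prove $V(\check\la)\ge(1-\theta)|\la|$ for lossless $\la$. Since $V$ is monotone, we may replace $\la$ by $(1-\ep)\la$ and let $\ep\downarrow0$ at the end. So assume $\Fb*\la\le1-\ep$.

\emph{Step 1: $\la$ is the admission intensity of a single server.} Feed an auxiliary single-server loss system with Poisson arrivals of intensity $g=\la/(1-\Fb*\la)$. By~\eqref{eq:mean}, the probability $q(t)$ that its server is busy solves $q=\Fb*((1-q)g)$. The function $\Fb*\la$ solves the same equation, and the bounded solution is unique by Gronwall's inequality. The admissions of this system therefore have mean measure $(1-q(t))g(t)\,dt=\la(t)\,dt$.

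\emph{Step 2: a one-step inequality.} Define
\[
H(s)=\int\kappa(t-s)\la(t)\,dt\quad(s\in\R),\qquad H(\infty)=\theta .
\]
Since $p<a$, we have $\int_s^{s+p}\la\le(\Fb*\la)(s+p)\le1$, and so $0\le H\le\theta$. We claim that for every $s\in\R$ and every random variable $s'$ with $s+S\le s'\le\infty$,
\begin{equation}\label{eq:step}
\E\Bigl[\int_s^{s+S}\la-\theta\int_s^{s'}\la+H(s')-H(s)\Bigr]\le1 .
\end{equation}

Shift time so that $s=0$. Let $\nu$ be the restriction to $[0,1]$ of the law of $s'-a$. Then $\nu[0,u]\le\Prob(S\le a+u)=u$ for $u\in[0,1]$. Let $\pi(du)=\one_{[0,2)}(u)\la(a+u)\,du$. We have
\begin{align*}
\E\int_0^S\la&=\int_0^a\la+\int_{[0,1]}(1-u)\,\pi(du),\\
\E\int_0^{s'}\la&\ge\int_0^a\la+\int_{[0,1]}\bigl(1-\nu[0,u]\bigr)\,\pi(du),\\
\E H(s')&\le\theta(1-|\nu|)+\iint\kappa(u-w)\,\pi(du)\,\nu(dw),
\end{align*}
where the last line uses $1+p<2$. Also $H(0)=\int_0^a\kappa\la$. The left side of~\eqref{eq:step} is therefore at most
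\begin{equation}\label{eq:reduced}
\theta+\int_0^a\bigl(p-\kappa(x)\bigr)\la(x)\,dx+\mathcal J(\pi).
\end{equation}

Because $a\ge2$, the auxiliary server admits at most one job during $[0,a)$ and at most one during $[a,a+2)$. Let $\xi$ be its admission time in $[0,a)$, with $\xi=\infty$ if there is none. By Step 1, $\xi$ has density $\la$ on $[0,a)$. Let $\pi_\xi$ be the conditional mean measure, given $\xi$, of its admissions in $[a,a+2)$, shifted back by $a$. Then $|\pi_\xi|\le1$ and $\pi=\E\pi_\xi$. As $\mathcal J$ is affine, \eqref{eq:reduced} equals
\[
\theta+\E\bigl[(p-\kappa(\xi))\one_{\{\xi<\infty\}}+\mathcal J(\pi_\xi)\bigr].
\]
Given $\xi=x<a$, the job admitted at $x$ leaves at a time uniformly distributed on $[a+x,a+x+1]$. Hence $\pi_x[0,u]\le(u-x)^+$, and Lemma~\ref{lem:local} gives $\mathcal J(\pi_x)\le\kappa(x)$. Given $\xi=\infty$, the lemma gives $\mathcal J(\pi_\xi)\le p$. Thus~\eqref{eq:reduced} is at most $\theta+p=1$, which proves~\eqref{eq:step}.

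\emph{Step 3: summation along a schedule.} Take any schedule. On $\{s_i<\infty\}$, apply~\eqref{eq:step} conditionally on $S_1,\ldots,S_{i-1}$, with $s=s_i$ and $s'=s_{i+1}$. Summing over $i$ gives
\[
\E\Bigl[\int_C\la-\theta\int_{s_1}^\infty\la+H(\infty)-H(s_1)\Bigr]\le\E N .
\]
Since $H(s_1)\le H(\infty)$, we get $\E\int_C\la\le\E N+\theta|\la|$. Every schedule therefore has expected cost at least $(1-\theta)|\la|$, and Lemma~\ref{lem:dual} finishes the proof.
\end{proof}

\subsection{Related quantities.}

\subsubsection{Blocked arrivals}
By Lemma~\ref{lem:limit}, $\E b^n_T/|\la|\to1-V(\la)/|\la|$ whenever $|\la|>0$. We call this limit the \emph{blocked fraction} of $\la$. Theorem~\ref{thm:range} and~\eqref{eq:beta} then have the following consequence.

\begin{corollary}
Let $F$ have a density. If a rate has blocked fraction $0$, its reversal has blocked fraction at most $1/e$. For every $\ep>0$, there is a rate with blocked fraction $0$ whose reversal has blocked fraction at least $2-\sqrt3-\ep$.
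\end{corollary}

In particular, for such $F$, any approximation of the blocked fraction that gives the same value to $\la$ and $\check\la$ has worst-case absolute error at least $(2-\sqrt3)/2>0.13$.

\subsubsection{Rearranged arrival rates}
Reversal is one of many ways to reorder a rate. Let $\la^\uparrow$ and $\la^\downarrow$ be the nondecreasing and nonincreasing rearrangements of $\la$ on $[0,T]$, extended by zero. Each is the reversal of the other almost everywhere.

\begin{theorem}\label{thm:rearr}
For every $F$ and every rate $\la$ on $[0,T]$, we have $V(\la)\ge V(\la^\uparrow)$. In particular, if $\la$ is nonincreasing on $[0,T]$, then
\[
(1-\beta(F))V(\la)\le V(\check\la)\le V(\la).
\]
\end{theorem}

\begin{proof}
Given a schedule, remove its gaps by replacing $s_i$ with $S_1+\cdots+S_{i-1}$ for $i\le N$. The result is again a schedule, because the event $\{N\ge i\}$ is determined by $S_1,\ldots,S_{i-1}$. It has the same $N$ and covers $[0,L)$, where $L$ is the Lebesgue measure of $C$. Since $\int_C\la\le\int_0^L\la^\downarrow$, the cost of the new schedule for $\la^\downarrow$ is at most the cost of the old one for $\la$. Lemma~\ref{lem:dual} gives $V(\la^\uparrow)\le V(\check\la)$.

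Applying this to $\check\la$, which has the same rearrangements as $\la$, proves the first assertion. If $\la$ is nonincreasing, then $\check\la=\la^\uparrow$ almost everywhere, and the second assertion follows from the first and~\eqref{eq:beta}.
\end{proof}

\section{Conclusions}
For an initially empty loss system with iid service times, the direction of time affects expected throughput by at most a universal factor. In the many-server limit, the worst-case loss lies between the sharp constants $2-\sqrt3$ and $1/e$ for every service distribution with a density.

Three questions remain open. We have shown that~\eqref{eq:finite} is sharp for $n=1$ and as $n\to\infty$, but have not determined the best constant for a fixed $n\ge2$. Theorem~\ref{thm:rearr} concerns the limit only, and we do not know whether a rising rate always loses at least as much as its reversal for every fixed $n$. Lastly, our lower bounds on $\beta$ use brief, intense surges, and the corresponding constants for rates with a prescribed upper bound are not known to us.

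\end{document}
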